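# Oracally efficient estimation of bounded generalized additive models with more predictors than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $d$ of predictors is fixed, one component of a generalized additive model can be estimated as well as if the others were known. We extend this to $d$ far above the sample size $n$, allowing every component to be nonzero. The main conditions, with constants free of $d$, are a bounded additive predictor, weakly correlated nuisance predictors, and a conditional density for the predictor of interest that is bounded above and below and has a bounded second derivative. If the nuisance components have Hölder smoothness $s>4$, a corrected spline-backfitted kernel estimator is uniformly oracally efficient for independent data whenever $\log d=o(n^{1/9})$. A smaller power of $n$ suffices for geometrically $\alpha$-mixing data. For independent data both thresholds are sharp: uniform oracle efficiency over the class is impossible if $\log d\ne o(n^{1/9})$, or if $2\le s<4$ and $d\ge n$. For fixed $d$, under the model assumptions of Liu, Yang and Härdle, a version of the estimator reduces their almost sure distance to the oracle from $n^{-1/2}\log n$ to $(\log n/n)^{1/2}$.

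## 1. Introduction

The generalized additive model (GAM) relates a response $Y$ to predictors $\mathbf X=(X_1,\dots,X_d)\in[0,1]^d$ through

$$E(Y\mid \mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad Em_\alpha(X_\alpha)=0, \tag{1.1}$$

with a known inverse link $b'$. An oracle who knew $c,m_2,\dots,m_d$ could estimate a twice differentiable $m_1$ by a univariate kernel smoother $\tilde m$, at the rate $n^{-2/5}$. We call an estimator *oracally efficient* if its uniform distance from $\tilde m$ is $o_p(n^{-2/5})$.

For fixed $d$, oracle properties were established by Horowitz and Mammen (2004) and Yu, Park and Mammen (2008). Liu, Yang and Härdle (2013), henceforth LYH, adapted the spline-backfitted kernel (SBK) method of Wang and Yang (2007) to (1.1). Their Theorem 4 states that, for geometrically mixing data,

$$\sup_{x\in[0,1]}|\hat m_{\rm SBK}(x)-\tilde m(x)|=O_{a.s.}(n^{-1/2}\log n). \tag{1.2}$$

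The closest results for growing $d$ concern the identity link and independent data. Wahl (2014) treats $d<n$. Gregory, Mammen and Wahl (2021) obtain oracle equivalence for $d>n$ when few components are nonzero and functions of $X_1$ have nearly sparse projections on the other predictors. Guo, Yuan and Zhang (2019) and Bach et al. (2020) also use sparsity in high dimension. Yuan and Zhou (2016) find minimax rates for the whole function $m$ under approximate sparsity.

This paper starts from a condition that LYH already impose: $m$ takes its values in a compact interval. Oscillations of additive components add up, so $|m|\le\Theta$ on the cube implies

$$\sum_{\alpha=1}^d\|m_\alpha\|_\infty\le 2\Theta. \tag{1.3}$$

We place no other restriction on the joint size of the components. All may be nonzero, each may have a Hölder constant of order one, and the dependence of $X_1$ on the other predictors need not be sparse or estimable.

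Under the assumptions of Section 2, Theorem 3 gives a counterpart of (1.2) in which $d$ enters only through $\log d$. Theorems 1 and 2 show that, for independent data, the resulting thresholds $s=4$ and $\log d\asymp n^{1/9}$ cannot be moved. They also show that the smoothness condition on the design, which LYH do not need, cannot simply be dropped. Theorem 4 sharpens the rate in (1.2) for fixed $d$ without that condition.

The estimator adds a weighted sum of residuals to an SBK fit. Such corrections are due to Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). For scalar parameters, Bradic et al. (2019) study approximately sparse models, and Gu et al. (2026) obtain the trade-off between approximation and stochastic error that we meet at each single scale. The uncorrected fit uses the marginal integration of Linton and Nielsen (1995). Our weights are predictable, as in Deshpande et al. (2018). They come from an approachability argument (Blackwell, 1956), with a potential like that of Koolen and van Erven (2015). The additional step is to split the kernel into dyadic pieces and correct each piece with weights of its own size.

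Section 2 lists the assumptions. Section 3 defines the oracle and states how closely it can be imitated. Section 4 gives the estimator and the main theorems, and Section 5 discusses computation. Proofs are in the Appendix.

## 2. Model assumptions

Let $(\mathbf X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary and observed for $1\le i\le n$. Write $\mathbf X=(X_1,\mathbf Z)$, $\mu(\mathbf z)=c+\sum_{\alpha\ge2}m_\alpha(x_\alpha)$ and $e_i=Y_i-b'\{m(\mathbf X_i)\}$. Let $\|g\|_2^2=Eg^2(\mathbf X)$ and $\ell=\log(nd)$. Fix $s\ge2$ and put $q=\lceil s\rceil$. The model may change with $n$, but $s$, $b$, $K$ and the constants below do not.

- **(B1)** $\|m_1''\|_\infty\le C_m$, and $|m_\alpha^{(q-1)}(t)-m_\alpha^{(q-1)}(t')|\le C_m|t-t'|^{s-q+1}$ for $\alpha\ge2$.
- **(B2)** $b'\in C^2(\mathbb R)$, $b''>0$, and $|m|\le\Theta$ on $[0,1]^d$.
- **(B3)** $E(e_i\mid\mathcal F_i)=0$ and $Ee_i^2\le C_e$, where $\mathcal F_i=\sigma(\mathbf X_j,\,j\le i;\ Y_j,\,j<i)$.
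- **(B4)** Given $\mathbf Z=\mathbf z$, $X_1$ has a density with $0<c_f\le f(t\mid\mathbf z)\le C_f$ on $[0,1]$. For all bounded $g_2,\dots,g_d$,
$$\operatorname{Var}\Big\{\sum_{\alpha\ge2}g_\alpha(X_\alpha)\Big\}\le C_V\sum_{\alpha\ge2}\|g_\alpha\|_\infty^2 .$$
- **(B5)** Either the observations are independent, and we set $\tau=1$, or their strong mixing coefficients satisfy $\alpha(k)\le K_0e^{-\lambda_0k}$, and we set $\tau=\lceil24\ell/\lambda_0\rceil$.
- **(B6)** $K$ is a symmetric probability density, supported on $[-1,1]$ and Lipschitz there. The bandwidth satisfies $h=O(n^{-1/5})$ and $h^{-1}=O\{n^{1/5}(\log n)^{c_h}\}$.
- **(B7)** $|\partial^2f(t\mid\mathbf z)/\partial t^2|\le C_f$.

Assumption (B4) holds if the joint density lies between two positive constants free of $d$, but it does not require $\mathbf Z$ to have a density. For fixed $d$ and stationary data on the cube, Assumptions (A1)–(A6) of LYH imply (B1)–(B6) with $s=2$.

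## 3. Oracle smoothers

Let $\mathcal A=[-2\Theta-1,2\Theta+1]$ and $K_h=K(\cdot/h)/h$. For offsets $u_1,\dots,u_n$, consider the local log-likelihood

$$n^{-1}\sum_{i=1}^n\{Y_i(a+u_i)-b(a+u_i)\}K_h(X_{i1}-x),\qquad a\in\mathcal A. \tag{3.1}$$

The oracle smoother $\tilde m(x)$ maximizes (3.1) with $u_i=\mu(\mathbf Z_i)$.

Let $\mathcal P_d(s)$ be the class of logistic models with independent observations that satisfy (B1)–(B4) and (B7). The constants are arbitrary subject to $C_m,\Theta>0$, $C_e\ge1/4$, $c_f<1<C_f$ and $C_V>1$. Call $t_n$ *unattainable* over a class if

$$\liminf_{n\to\infty}\ \inf_T\ \sup_P\ P\{|T-\tilde m(1/2)|>t_n\}\ge1/2,$$

where $T$ ranges over all statistics and $P$ over the class.

**THEOREM 1.** *Assume (B6), $2\le s<4$ and $d\ge n$. For every $\epsilon>0$, $n^{-s/(2s+2)-\epsilon}$ is unattainable over $\mathcal P_d(s)$.*

**THEOREM 2.** *Assume (B6), $s\ge2$, $d\ge n^3$ and $\log d\le n^{1/5}$. For some $c_0>0$, $c_0(\log d/n)^{9/20}$ is unattainable over $\mathcal P_d(s)$. If (B7) is removed from the definition of the class, then $c_0(\log d/n)^{2/5}$ is unattainable.*

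The models behind Theorem 2 have joint densities between constants free of $d$. Those behind Theorem 1 have discrete nuisance predictors. We do not know whether Theorem 1 persists if the joint density must lie between such constants.

## 4. Corrected spline-backfitted kernel estimators

Assume $\ell\le n^{1/5}$, and put

$$n_*=n/\tau,\qquad j_1=\lceil\log_2n^{1/3}\rceil,\qquad r_j=\{(2^j+\ell)/n_*\}^{1/2},\quad 0\le j\le j_1 .$$

Let $B_{j,1},\dots,B_{j,N_j}$, with $N_j=2^j+q-1$, be the B splines of order $q$ on $2^j$ equal subintervals of $[0,1]$. They are nonnegative and sum to one. Let $\mathcal D_j$ be the list of the $d2^{N_j}$ functions

$$\mathbf x\mapsto\sum_J\sigma_JB_{j,J}(x_\alpha),\qquad 1\le\alpha\le d,\quad \sigma_J=\pm1,$$

and let $\mathcal C_j$ be its convex hull. These functions are bounded by one and include the constants $\pm1$. Write $\Pi g(\mathbf z)=\int_0^1g(t,\mathbf z)\,dt$.

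There are two tunings. Both involve constants $A$ and $M$, and in both we write $r=r_{j_0}$.

*General tuning.* Let $j_0=\lfloor\log_2n_*^{1/(2s+1)}\rfloor$ and $k_1=\lfloor\log_2r^{-1/5}\rfloor$. For $0\le k\le k_1$, let $L_{x,k}$ be affine on $[x-2^{-k},x+2^{-k}]\cap[0,1]$ and zero elsewhere, with the same integrals against $1$ and $t$ over $[0,1]$ as $K_h(t-x)$. With $L_{x,-1}=0$, put

$$W_{x,k}=L_{x,k}-L_{x,k-1},\qquad H_k=2^{-k},\qquad M_k=M4^{-k}.$$

*Fixed-dimension tuning.* Let $s=2$, $j_0=k_1=0$, $W_{x,0}=K_h(\cdot-x)$, $H_0=h$ and $M_0=M$.

**Step 1: spline pilot.** Cut the sample into four consecutive blocks whose lengths differ by at most one. Pair the first with the third and the second with the fourth. For a block $I$ with partner $I'$, define

$$\hat L(g)=n^{-1}\sum_{i\in I'}[Y_ig(\mathbf X_i)-b\{g(\mathbf X_i)\}],\qquad g\in\mathcal G=A\sum_{j=j_0}^{j_1}4^{j_0-j}\mathcal C_j .$$

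Start from $g_0=0$. Given $g_t$, choose $u_{t,j}\in\mathcal D_j$ to maximize $\sum_{i\in I'}[Y_i-b'\{g_t(\mathbf X_i)\}]u(\mathbf X_i)$, and set

$$g_{t+1}=\frac t{t+2}\,g_t+\frac{2A}{t+2}\sum_{j=j_0}^{j_1}4^{j_0-j}u_{t,j}.$$

The pilot for $I$ is $\hat g_I=g_{\lceil\sqrt n\rceil}$. For $i\in I$, the working residual is

$$\hat e_i=[Y_i-b'\{\hat g_I(\mathbf X_i)\}]/b''\{\hat g_I(\mathbf X_i)\}.$$

**Step 2: kernel backfitting.** Let $\check m(x)$ maximize (3.1) with $u_i=\Pi\hat g_I(\mathbf Z_i)$ for $i\in I$. Let $\hat J(x)$ be minus the second derivative of this criterion at $\check m(x)$.

**Step 3: balancing signs.** Take a block $I$, a function $\omega(\mathbf x)$ and numbers $H,M'>0$. Put

$$\eta_j=r_j\sqrt H,\qquad U_i=M'+|\omega(\mathbf X_i)|,\qquad \xi_i(g)=\gamma_ig(\mathbf X_i)-\omega(\mathbf X_i)\Pi g(\mathbf Z_i).$$

The weights $\gamma_i$, $i\in I$, are defined recursively by

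$$p_i(j,g)=|\mathcal D_j|^{-1}\exp\sum_{i'}\{\eta_j\xi_{i'}(g)-\eta_j^2U_{i'}^2\},$$

$$g_i^*=\sum_{j=0}^{j_1}\sum_{g\in\mathcal D_j}\eta_j\,p_i(j,g)\,g,\qquad \gamma_i=-M'\operatorname{sgn}g_i^*(\mathbf X_i). \tag{4.1}$$

Here $i'$ runs over the indices in $I$ with $i'<i$ and $i'\equiv i \pmod\tau$. Set $R_I(\omega;H,M')=n^{-1}\sum_{i\in I}\gamma_i\hat e_i$.

**Step 4: correction.** Take a grid of $O(n^2)$ points in $\mathcal A\times[0,1]$ with mesh at most $1/n$. On the grid define

$$R(a,x)=\sum_I\sum_{k=0}^{k_1}R_I\big(W_{x,k}(x_1)\,b''\{a+\Pi\hat g_I(\mathbf z)\};\,H_k,M_k\big),$$

and elsewhere use the nearest grid point. Estimate $\iota=\int_0^1m_1$ by

$$\hat\iota=\sum_I\Big[n^{-1}\sum_{i\in I}\{\Pi\hat g_I(\mathbf Z_i)-\hat g_I(\mathbf X_i)-\hat e_i\}+R_I(1;1,M)\Big].$$

The corrected SBK estimator is

$$\hat m(x)=\check m(x)-R\{\check m(x),x\}/\hat J(x)+\hat\iota, \tag{4.2}$$

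where the ratio is read as zero if $\hat J(x)=0$.

In the next two theorems, $A$ and then $M$ are taken sufficiently large, depending only on the fixed quantities in the assumptions. Put $V_n=n^{-1}\sum_{i=1}^n\{e_i^2+E(e_i^2\mid\mathcal F_i)\}$ and

$$\rho_n=n_*^{-\theta}(\log n)^{\mathbf 1\{s=4\}}+(\ell/n_*)^{9/20},\qquad \theta=\min\Big\{\frac s{2s+2},\ \frac{9s}{20s+10}\Big\}.$$

**THEOREM 3.** *Assume (B1)–(B7) and $\ell\le n^{1/5}$, and use the general tuning. For every $v>0$ there are $C$ and $n_0$, not depending on $d$ or on the particular model, such that*

$$P\Big\{\sup_{x\in[0,1]}|\hat m(x)-\tilde m(x)|>C\rho_n,\ V_n\le v\Big\}\le n^{-2},\qquad n\ge n_0 .$$

*Since $EV_n\le2C_e$, the supremum is $O_p(\rho_n)$ uniformly over these models.*

**THEOREM 4.** *Let $d$ and the process be fixed. Assume (B1)–(B6) with $s=2$, and let $\mathbf X$ have a density bounded away from zero on $[0,1]^d$. With the fixed-dimension tuning,*

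$$\sup_{x\in[0,1]}|\hat m(x)-\tilde m(x)|=O_{a.s.}\{(\log n/n)^{1/2}\}.$$

Theorem 4 needs two error moments, whereas (1.2) assumes more than $5/2$.

**COROLLARY 1.** *Assume (B6).*

1. *If $s>4$, oracle efficiency is attainable uniformly over $\mathcal P_d(s)$ if and only if $\log d=o(n^{1/9})$. Under this condition, (4.2) is oracally efficient for all independent data satisfying (B1)–(B7).*
2. *If $2\le s<4$ and $d\ge n$, oracle efficiency is not attainable uniformly over $\mathcal P_d(s)$. If also $\log d=O(\log n)$, the best attainable exponent for the distance to the oracle is $s/(2s+2)$.*
3. *For mixing data satisfying (B1)–(B7) with $s>4$, (4.2) is oracally efficient if $\log d=o(n^{\min\{1/18,\,(s-4)/(9s)\}})$.*

The threshold comes from (A.7) below. For independent data, the piece of the kernel of width $H$ costs $n^{-2/5}(nH^5)^{(4-s)/(10s+10)}$. For $H\gg n^{-1/5}$, this is negligible exactly when $s>4$. We do not settle oracle efficiency at $s=4$, and the condition in part 3 is not claimed to be necessary.

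## 5. Implementation

The lists $\mathcal D_j$ never have to be enumerated. In Step 1, the best $\sigma_J$ for a given $\alpha$ is the sign of the inner product of the residuals with $B_{j,J}(x_\alpha)$.

In Step 3, fix $j$ and $\alpha$, and let $S_J=\sum_{i'}\xi_{i'}\{B_{j,J}(x_\alpha)\}$. Then

$$2^{-N_j}\sum_\sigma e^{\eta_j\sum_J\sigma_JS_J}\sum_J\sigma_JB_{j,J}=\prod_J\cosh(\eta_jS_J)\sum_J\tanh(\eta_jS_J)B_{j,J}.$$

The pilots therefore cost $O(dn^{3/2}\log n)$ operations, and each value $\hat m(x)$ costs a further $O(dn^{4/3}\log n)$. The tuning requires $s$ and bounds on the constants of Section 2. Data-driven tuning is not studied here.

## APPENDIX

### A.1. Preliminaries

Throughout, $n$ is large, and $\lesssim$ hides constants of the kind allowed in the theorem being proved. An assertion is *likely* if the probability that it fails while $V_n\le v$ is $O(n^{-10})$. For a block $I$, write

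$$\mathbb E_I\varphi=n^{-1}\sum_{i\in I}\varphi(\mathbf X_i),\qquad \mathbb G_I\varphi=\mathbb E_I(\varphi-E\varphi).$$

By (B4), $\|\Pi g\|_2\lesssim\|g\|_2$. Since $n_*\gtrsim n^{4/5}$,

$$(\log n/n)^{1/2}\le r_j\lesssim n^{-7/30}=o(h),\qquad 0\le j\le j_1. \tag{A.1}$$

A function has *size* $\kappa$ if it lies in $\sum_ja_j\mathcal C_j$ with $a_j\ge0$, $\sum a_j\lesssim1$ and $\sum a_jr_j\lesssim\kappa$. Members of $\mathcal G$ have size $r$, because $r_j\le2^{(j-j_0)/2}r$ for $j\ge j_0$.

**LEMMA A.1** (Bercu and Touati, 2008, Theorem 2.1). *For square integrable martingale differences $\zeta_i$ and $x,y>0$,*

$$P\Big[\Big|\sum\zeta_i\Big|\ge x,\ \sum\{\zeta_i^2+E(\zeta_i^2\mid\text{past})\}\le y\Big]\le2e^{-x^2/(2y)} .$$

**LEMMA A.2.** *For each $j$ there is $\mu_j\in C\mathcal C_j$ with $\|\mu-\mu_j\|_2^2\lesssim2^{-js}$. There is $\bar m_1$ of size $r$ with $\|m_1-\bar m_1\|_\infty\lesssim n^{-2/3}$. For large $A$ there is $\bar m\in\mathcal G$ with $\|m-\bar m\|_2^2\lesssim r$ under the general tuning, and with $\|m-\bar m\|_\infty\lesssim n^{-2/3}$ under the fixed-dimension tuning.*

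*Proof.* We use two facts from de Boor (2001, Chapters XI–XII). The B spline coefficients of a spline are bounded by a constant times its supremum norm. A function of Hölder smoothness $s'\le q$ is within $O(2^{-js'})$ of its best uniform spline approximation of level $j$, which we mark by a superscript $[j]$.

For $\alpha\ge2$, put $\varphi_\alpha=m_\alpha-m_\alpha^{[j]}$. Then $\|\varphi_\alpha\|_\infty\le\min(\|m_\alpha\|_\infty,C2^{-js})$. Let $\mu_j=\mu-\sum_{\alpha\ge2}(\varphi_\alpha-E\varphi_\alpha)$. By (1.3), $\mu_j\in C\mathcal C_j$. By (B4) and (1.3),

$$\|\mu-\mu_j\|_2^2\lesssim2^{-js}\sum_\alpha\|m_\alpha\|_\infty\lesssim2^{-js}.$$

Take $\bar m_1=m_1^{[j_1]}$. Since $m_1^{[j]}-m_1^{[j-1]}\in C4^{-j}\mathcal C_j$, telescoping from $j_0$ gives $\bar m_1\in(C/A)\mathcal G$, with $C$ free of $A$.

Under the general tuning take $\bar m=\bar m_1+\mu_{j_0}$, noting that $2^{-j_0s}\asymp(2^{j_0}/n_*)^{1/2}\le r$. Under the other tuning, treat all $d$ components like $m_1$. ∎

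Let $\mathcal X_i=\sigma(\mathbf X_j,\,j\le i)$. Call a function $\varphi$ with $|\varphi|\le n$ *settled at $i$* if

$$|E\{\varphi(\mathbf X_i)\mid\mathcal X_{i-\tau}\}-E\varphi|\le n^{-2}.$$

This event belongs to $\mathcal X_{i-\tau}$, and it always occurs for independent data. Under mixing, the covariance inequality bounds the mean of the left side by $4n\alpha(\tau)$. Hence $\varphi$ is settled at every $i\le n$ except with probability at most $4n^4\alpha(\tau)\lesssim(nd)^{-20}$. It is therefore likely that any given $O\{(nd)^2\}$ such functions are settled at all $i$.

**LEMMA A.3.** *Let $\omega$ be nonrandom with $|\omega|\le u$, where $1\le u\le\sqrt n$. It is likely that, for all $j'\le j\le j_1$, $g\in\mathcal C_j$ and $g'\in\mathcal C_{j'}$,*

$$|\mathbb G_I(\omega gg')|\lesssim\|\omega\|_2r_j+ur_j^2 .$$

*In particular, $|\mathbb G_I\omega|\lesssim\|\omega\|_2r_0+ur_0^2$.*

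*Proof.* It suffices to treat $g\in\mathcal D_j$ and $g'\in\mathcal D_{j'}$. Require $\omega^2$, and every product of $\omega$ with two B splines, to be settled. The function $\omega gg'$ is a signed sum of at most $n$ such products.

Put $\zeta=\omega gg'-E\omega gg'$ and $w=4\|\omega\|_2^2+2n^{-2}$. If $0<\eta\le1/(2u)$ and these functions are settled at $i$, then

$$E\{e^{\eta\zeta(\mathbf X_i)}\mid\mathcal X_{i-\tau}\}\le\exp(\eta/n+\eta^2w).$$

Iterate along a residue class modulo $\tau$, which has at most $2n_*$ terms. On the settled event, the sum over that class exceeds $(t+1)/\eta+2\eta wn_*$ with probability at most $e^{-t}$.

Take $t=C(2^j+\ell)$ and a union bound over classes, levels and pairs $(g,g')$. This gives $\mathbb G_I(\omega gg')\lesssim r_j^2/\eta+\eta w$. Choose $\eta=\min\{1/(2u),r_j/\sqrt w\}$ and use $\mathcal D_j=-\mathcal D_j$. ∎

**LEMMA A.4.** *For each possible value $g$ of $\hat g_I$, let $\mathcal E_g$ be an event determined by the observations in $I$. Then*

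$$P(\mathcal E_{\hat g_I})\le\max_gP(\mathcal E_g)+n^{-10}.$$

*If $I'$ comes after $I$, the events may depend on the whole past up to the end of $I$.*

*Proof.* The pilot is determined by the choices $u_{t,j}$. The logarithm of the number of its possible values is thus at most $\lceil\sqrt n\rceil\sum_j\log|\mathcal D_j|=O(n^{5/6})$. Sum over these values the inequality

$$P(\hat g_I=g,\ \mathcal E_g)\le P(\hat g_I=g)P(\mathcal E_g)+\alpha(\lfloor n/4\rfloor).\qquad∎$$

### A.2. Oracle smoothers

Auxiliary notation in this subsection is local to each proof. Put $y=2Y-1$. Given $\mathbf X$, its density relative to a fair sign is $1+y\tanh(m/2)$.

**Proof of Theorem 1.** We build two mixtures that agree unless a cluster of observations has many coincidences. For related uses of mixtures and moment matching, see Robins et al. (2009), Kong and Valiant (2018) and Aronow and Lopatto (2026).

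We may take $\epsilon$ so small that $(1+\epsilon)s/(2s+2)<2/5$. Fix an integer $J>1/\epsilon$. Choose an integer $\nu$ with $2^{(s+1)\nu}\asymp n^{1+\epsilon}$, and put

$$D=\lceil(s+1)\nu\rceil,\qquad p=2^D,\qquad N=2^\nu,\qquad k=p/N,\qquad\delta=k^{-1/2}/\log n .$$

Then $k\ge N^s$ and $k\asymp n^{(1+\epsilon)s/(s+1)}=o(n)$.

*(a) A chain of densities.* Let $U$ be uniform on $[-1,1]$, with orthonormal polynomials $P_l$. For $1\le j\le J$ define

$$\kappa_j(v,a)=\sum_{l=0}^{2^{J-j}}P_l(v)\,EP_l(U+a).$$

This has degree at most $2^{J-j}$ in $a$. Moreover $\kappa_j(v,0)=1$, $\kappa_j(-v,-a)=\kappa_j(v,a)$, and

$$E\{\kappa_j(U,a)\phi(U-a)\}=E\phi(U)\quad\text{for polynomials }\phi\text{ of degree at most }2^{J-j}. \tag{A.2}$$

For $t\in[0,1]$, $\mathbf v\in[-1,1]^J$ and $0<\varrho\le1/2$, set

$$\xi_0=-\cos2\pi t,\qquad \xi_j=v_j-\varrho\xi_{j-1},\qquad Q(t,\mathbf v)=\prod_{j=1}^J\kappa_j(v_j,\varrho\xi_{j-1}).$$

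Then $|\xi_j|\le2$. As $\varrho\to0$, $Q\to1$ and $\partial_t^2Q\to0$ uniformly. Fix a sufficiently small $\varrho$, independent of $n$.

Let $\Omega=\mathbb F_2^D$, and consider labels $\sigma_j:\Omega\to[-1,1]$ for $1\le j\le J$. Under $P_\sigma^\pm$, the vector $(X_1,W_1,\dots,W_J)$ has density

$$Q\{t,\sigma_1(w_1),\dots,\sigma_J(w_J)\}/C(\sigma)$$

relative to the uniform law on $[0,1]\times\Omega^J$, where $C(\sigma)$ is the normalizing constant. The log-odds are $m=\pm\delta\xi_J$, evaluated at $v_j=\sigma_j(W_j)$.

Give $\sigma$ the prior whose density, relative to independent uniform labels, is proportional to $C(\sigma)^n$. This prior is invariant under permutations of the arguments of each $\sigma_j$.

*(b) These models lie in $\mathcal P_d(s)$.* The nonzero vectors of $\Omega$ can be partitioned among at most $3k$ subspaces $E_\alpha$ of dimension at most $\nu$. The construction is classical (Bu, 1980). Write a space of dimension $D'\ge2\nu$ as $E\times\mathbb F$, where $\mathbb F$ is the field with $2^{D'-\nu}$ elements and $E\subset\mathbb F$ has dimension $\nu$. Take the subspaces $\{(u,\lambda u):u\in E\}$ for $\lambda\in\mathbb F$, and continue with $\{0\}\times\mathbb F$. Once the dimension is below $2\nu$, use lines. The total number is at most $2k+N^2\le3k$.

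Let the predictor $X_{j,\alpha}\in\{1/N,\dots,1\}$ encode the inner products of $W_j$ with a basis of $E_\alpha$. Fill the remaining coordinates with independent uniform predictors whose components are zero.

These predictors determine $(W_1,\dots,W_J)$ and are pairwise independent under the uniform law. Since $Q/C(\sigma)$ is close to one and has a small second derivative in $t$, (B4) and (B7) hold.

Fourier expansion on $\Omega$ gives

$$\sigma_j(W_j)=\bar\sigma_j+\sum_\alpha\varphi_{j,\alpha}(X_{j,\alpha}).$$

Here $\bar\sigma_j$ is the mean label, and each value of $\varphi_{j,\alpha}$ is the average of $\sigma_j-\bar\sigma_j$ over a fixed set of at least $k$ points. There are at most $3Jp$ such values. By permutation invariance and Hoeffding's (1963) inequality for sampling without replacement, each exceeds $3(\log n/k)^{1/2}$ in absolute value with prior probability at most $2n^{-9/2}$.

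Suppose none does. Interpolate each $\varphi_{j,\alpha}$ by disjoint smooth bumps of width $1/N$. Since $\xi_J$ is linear in $\xi_0,v_1,\dots,v_J$, this extends $m$ to an additive function on the cube. Its supremum and the Hölder constants of its components are $O\{\delta(k\log n)^{1/2}\}=o(1)$. Thus $P^\pm_\sigma\in\mathcal P_d(s)$ with prior probability tending to one. After centering,

$$m_1(1/2)=\pm\delta(-\varrho)^J(1-E\xi_0),\qquad |E\xi_0|\le1/2. \tag{A.3}$$

*(c) The two mixtures merge.* Replace $\tanh(m/2)$ by $m/2$. This changes the law of the sample by $O(n\delta^3)=o(1)$ in total variation. By the choice of prior, the mixture densities are then a common constant times

$$E\prod_{i=1}^nQ(t_i,\mathbf v_i)\{1\pm y_i\delta\xi_J(t_i,\mathbf v_i)/2\},\qquad v_{ij}=\sigma_j(w_{ij}), \tag{A.4}$$

where the expectation is over independent uniform labels.

Join $i$ and $i'$ by an edge of colour $j$ if $w_{ij}=w_{i'j}$. Expression (A.4) factorizes over the connected components of this graph.

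Suppose a component has no edge of colour $j$. Each of its labels $v_{ij}$ then occurs in a single factor and can be integrated separately. Apart from $\kappa_j$, that factor depends on $v_{ij}$ only through

$$\phi(\xi_j)=\prod_{j'>j}\kappa_{j'}(v_{ij'},\varrho\xi_{j'-1})\,(1\pm y_i\delta\xi_J/2).$$

This is a polynomial in $\xi_j$ of degree at most $1+\sum_{j'>j}2^{J-j'}=2^{J-j}$. By (A.2), integration produces $E\phi(U)$, which depends neither on $t_i$ nor on labels of colours below $j$.

Now negate $U$ and all the component's labels of colours above $j$. This preserves their law and every $\kappa_{j'}$, and it negates $\xi_J$. The component therefore contributes the same factor under both signs.

It remains to exclude components containing all $J$ colours. Keep a spanning forest of each colour. Such a component then contains a connected subgraph with exactly $J$ edges and at most $J+1$ vertices, in which every colour forms a forest. A given subgraph of this kind has probability $p^{-J}$ under the uniform law, and hence $O(p^{-J})$ under each $P_\sigma^\pm$. The total probability is $O(n^{J+1}p^{-J})=O(n^{1-\epsilon J})=o(1)$. So the total variation distance between the mixtures tends to zero.

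*(d) Conclusion.* In $\mathcal P_d(s)$, the oracle score at $x=1/2$ and $a=m_1(1/2)$ has mean $O(h^2)$, by (B1), (B7) and the symmetry of $K$. Its variance is $O\{1/(nh)\}$. With probability tending to one, its slope is bounded away from zero on $\mathcal A$. Hence, uniformly,

$$\tilde m(1/2)-m_1(1/2)=O_p\{h^2+(nh)^{-1/2}\}=o_p(\delta).$$

Also $n^{-s/(2s+2)-\epsilon}=o(\delta)$. By (A.3), a statistic within this distance of the oracle has the sign of $m_1(1/2)$, outside an event of vanishing probability. By (c), the two error probabilities of the resulting test sum to at least $1-o(1)$. ∎

**Proof of Theorem 2.** We localize a sparse mixture of the type used by Cai and Guo (2017). Under $P_0$, let $\mathbf X$ be uniform on the cube and $m=0$.

For a $k$-subset $S$ of $\{2,\dots,d\}$, let $U=k^{-1/2}\sum_{\alpha\in S}(2X_\alpha-1)$. Put $\beta=E_0(U\sin U)$, which tends to a positive limit as $k\to\infty$. Let $T_0$ be smooth and supported on $[-1/2,1/2]$, with $|T_0|\le1=T_0(0)$ and $\int T_0=0$. Put $T_H(t)=T_0\{(t-1/2)/H\}$.

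Under $P_S$, $\mathbf Z$ is uniform and

$$f(t\mid\mathbf z)=1+aT_H(t)\sin U,\qquad m=\delta\{U-a\beta T_H(t)\},\qquad\delta=\Theta/(2\sqrt k).$$

With $a_0$ small and $C_1$ large, choose

- $k=\lceil C_1(n/\log d)^{1/2}\rceil$, $H=k^{-1/5}$ and $a=a_0H^2$ when (B7) is required;
- $k=\lceil C_1(n/\log d)^{4/5}\rceil$, $H=k^{-1/4}$ and $a=a_0$ otherwise.

We have $|m|\le\Theta$, $\|m_1''\|_\infty\lesssim\delta a/H^2$ and $|\partial_t^2f|\lesssim a/H^2$. So the models belong to the respective classes.

The likelihood ratio of one observation is $\Lambda_S=f_S+yG_S$, where $G_S=f_S\tanh(m/2)$. By the choice of $\beta$, $E_0(G_S\mid X_1)=O(\delta^3)$. Also $E_0G_S^2\lesssim\delta^2$.

Two copies of a symmetric function of $k$ independent, identically distributed variables that share $l$ arguments have covariance at most $l/k$ times the variance (Hoeffding, 1948, Theorem 5.1). Applying this given $X_1$,

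$$E_0\Lambda_S\Lambda_{S'}\le1+C(a^2H+\delta^2)|S\cap S'|/k+C\delta^6 .$$

For large $C_1$, $Cn(a^2H+\delta^2)/k\le(\log d)/4$. The hypergeometric moment generating function is dominated by the binomial one (Hoeffding, 1963). Hence the uniform mixture of the $P_S^n$ satisfies, relative to $P_0^n$,

$$1+\chi^2\le\exp\{Cn\delta^6+k^2d^{1/4}/(d-1)\}\to1 .$$

Let $\tilde m_0$ and $\tilde m_S$ be the oracles of $P_0$ and $P_S$ at $1/2$, computed from the same data. Let $\pi_i$ be the normalized kernel weights. Under $P_S$, $\sum\pi_iY_i\to1/2$ in probability and $\sum\pi_iU_i^2=O_p(1)$. Both oracles are therefore $o_p(1)$, and with probability tending to one,

$$b'(\tilde m_0)=\sum\pi_iY_i=\sum\pi_ib'(\tilde m_S+\delta U_i).$$

Now $E_S(U\mid X_1)=a\beta T_H(X_1)$, $h=o(H)$ and $\delta+(nh)^{-1/2}=o(a)$. Taylor expansion gives

$$\tilde m_0-\tilde m_S=\delta\sum\pi_iU_i+O_p(\delta^2)=\delta a\beta\{1+o_p(1)\}.$$

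With probability tending to one, no statistic is within $\delta a\beta/5$ of both oracles. Since $\chi^2\to0$, the failure probability under $P_0$ and the average failure probability under $P_S$ sum to at least $1-o(1)$. Finally, $\delta a$ has order $(\log d/n)^{9/20}$ in the first case and $(\log d/n)^{2/5}$ in the second. ∎

### A.3. Corrected spline-backfitted kernel estimators

We prove Theorems 3 and 4 together. Put

$$(\kappa,\delta^2,\rho)=\begin{cases}(r,\ r,\ \rho_n)&\text{under the general tuning},\\ (r^{5/4},\ n^{-1/2},\ (\log n/n)^{1/2})&\text{under the fixed-dimension tuning}.\end{cases}$$

In the first case $r\asymp n_*^{-s/(2s+1)}+(\ell/n_*)^{1/2}$, so $r^{9/10}\lesssim\rho$. In the second, $r\lesssim n^{-1/2}\log n$. In both cases, (A.1) and (B6) give

$$r_0^2/h+1/(nh^2)\lesssim\delta^2=o(h),\qquad\delta^2+(\log n/n)^{1/2}\lesssim\rho. \tag{A.5}$$

**LEMMA A.5.** *It is likely that $\bar m-\hat g_I$ has size $\kappa$ and that $\|m-\hat g_I\|_2\lesssim\delta$.*

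*Proof.* Step 1 is the Frank–Wolfe algorithm on $\mathcal G$. After $t$ steps its optimization error is at most $2/(t+2)$ times the curvature constant (Jaggi, 2013, Theorem 1). That constant is bounded, because $\mathcal G$ is uniformly bounded. Thus $\hat L(\hat g_I)\ge\hat L(\bar m)-Cn^{-1/2}$.

Put $u=\bar m-\hat g_I$. Expansion of $b$ around $m$ yields

$$\mathbb E_{I'}u^2\lesssim\mathbb E_{I'}(m-\bar m)^2+\Big|n^{-1}\sum_{i\in I'}e_iu(\mathbf X_i)\Big|+n^{-1/2}.$$

By Lemmas A.2 and A.3, it is likely that the first term on the right is $O(\delta^2)$. By Lemma A.1 and a union bound, it is likely that $|n^{-1}\sum_{i\in I'}e_ig(\mathbf X_i)|\lesssim r_j$ for all $j$ and all $g\in\mathcal D_j$. Apply also Lemma A.3 with $\omega=1$ to $\mathbb G_{I'}u^2$. On the resulting event,

$$u\text{ has size }\kappa'\quad\Longrightarrow\quad\|u\|_2^2\lesssim\kappa'+\delta^2. \tag{A.6}$$

Since $u\in2\mathcal G$ has size $r$, this settles the general tuning.

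Under the fixed-dimension tuning, (A.6) first gives $\|u\|_2\lesssim r^{1/2}$. Write $u=\sum_ju_j$ with $u_j\in2A4^{-j}\mathcal C_j$, and choose $j_*$ with $4^{-j_*}\asymp r^{1/2}$. The sum over $j>j_*$ has supremum $O(r^{1/2})$ and size $2^{-3j_*/2}r\lesssim r^{5/4}$.

The remaining sum is an additive spline of level $j_*$. By the lower bound on the joint density, its Lebesgue $L^2$ norm is $O(r^{1/2})$. The same holds for its constant term and its Lebesgue-centered components, which are orthogonal. A spline of level $j_*$ has supremum at most $C2^{j_*/2}$ times its $L^2$ norm. So this sum lies in $C2^{j_*/2}r^{1/2}\mathcal C_{j_*}$ and has size $2^{j_*}r^{3/2}\asymp r^{5/4}$.

A second use of (A.6) gives $\|u\|_2^2\lesssim n^{-1/2}$. ∎

Call $(\omega,H,M')$ *admissible* if

$$h\le H\le1,\qquad M'\lesssim1,\qquad \|\omega\|_\infty+\|\omega\|_2^2\lesssim1/H,\qquad |E(\omega\mid\mathbf Z)|\le c_fM'.$$

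For the weights (4.1), define the linear functional

$$D_I(g)=n^{-1}\sum_{i\in I}\{\gamma_ig(\mathbf X_i)-E(\omega\Pi g)\}.$$

**LEMMA A.6.** *For a nonrandom admissible triple, it is likely that $|D_I(g)|\lesssim r_j/\sqrt H$ for all $j\le j_1$ and all $g\in\mathcal C_j$.*

*Proof.* Let $\gamma^\circ(t,\mathbf z)=E(\omega\mid\mathbf Z=\mathbf z)/f(t\mid\mathbf z)$. Then $|\gamma^\circ|\le M'$, and $\xi^\circ(g)=\gamma^\circ g-\omega\Pi g$ has mean zero for every bounded $g$. Require $\xi^\circ(B)$ to be settled for every B spline $B$ in every coordinate.

Fix a residue class modulo $\tau$. Let $\Phi_i=\sum_{j,g}p_i(j,g)$, and let $\Phi_i^+$ be this sum after observation $i$ is included.

We have $|\xi_i(g)|\le U_i$ for $g\in\mathcal D_j$, and $\eta_jU_i\lesssim r_j/\sqrt H=o(1)$ by (A.1). The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives

$$\Phi_i^+\le\Phi_i+\xi_i(g_i^*)\le\Phi_i+\xi^\circ(g_i^*)(\mathbf X_i).$$

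The last step holds because $\gamma_ig_i^*(\mathbf X_i)=-M'|g_i^*(\mathbf X_i)|$.

The coefficients of $g_i^*$ are $\mathcal X_{i-\tau}$-measurable, and each $g\in\mathcal D_j$ is a signed sum of at most $n$ B splines. On the event that the required functions are settled at $i$, we obtain

$$E(\Phi_i^+\mid\mathcal X_{i-\tau})\le(1+1/n)\Phi_i .$$

The initial value is $j_1+1$. By iteration and Markov's inequality, it is likely that the final value is at most $n^{12}$ in every class. Take the logarithm of a single term and add over the $\tau$ classes:

$$n^{-1}\sum_{i\in I}\xi_i(g)\lesssim r_j^2/\eta_j+\eta_j\,n^{-1}\sum_{i\in I}U_i^2,\qquad g\in\mathcal D_j .$$

Lemma A.3, applied to $\omega^2$, gives $n^{-1}\sum U_i^2\lesssim1/H$. So the right side is $O(r_j/\sqrt H)$. Since $\Pi g\in\mathcal C_j$, the same lemma gives $|\mathbb G_I(\omega\Pi g)|\lesssim r_j/\sqrt H$. Add the two bounds, and use symmetry and convexity. ∎

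**LEMMA A.7.** *Put $\Delta_I=m-\hat g_I$ and*

$$F(a,x)=\sum_I\mathbb E_I\big[K_h(X_1-x)\{b'(a+\Pi m)-b'(a+\Pi\hat g_I)\}\big].$$

*Outside an event of probability $O(n^{-7})$, the following hold when $V_n\le v$, uniformly on $\mathcal A\times[0,1]$:*

$$|R-F|\lesssim\rho,\qquad\sum_I\mathbb E_I\{K_h(X_1-x)|\Pi\Delta_I|\}\lesssim\delta,\qquad\sum_I\mathbb E_IK_h(X_1-x)\asymp1,$$

$$\Big|\hat\iota-\iota+n^{-1}\sum_{i=1}^nm_1(X_{i1})\Big|\lesssim\rho .$$

*Proof.* We use $O(n^2\log n)$ likely assertions, indexed by grid points and pieces. In those that concern only the predictors in $I$, Lemma A.4 lets us treat $\hat g_I$ as a nonrandom function satisfying Lemma A.5. Expectations below hold this function fixed. Write $\Delta=\Delta_I$ and $w_a=b''(a+\Pi\hat g_I)$.

*Admissibility.* Under the general tuning, $H_k\ge r^{1/5}>h$ and $|L_{x,k}|\le4\cdot2^k$. For $k\ge1$, $W_{x,k}$ is supported within $2^{1-k}$ of $x$ and integrates affine functions to zero. By (B7),

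$$\Big|\int W_{x,k}(t)f(t\mid\mathbf z)\,dt\Big|\lesssim4^{-k}.$$

So all triples in Step 4 are admissible for large $M$. For $k=0$, for $\omega=1$, and for the fixed-dimension tuning, (B4) suffices.

*Residuals.* Taylor expansion gives

$$\hat e_i=\Delta(\mathbf X_i)+e_i/b''\{\hat g_I(\mathbf X_i)\}+O\{\Delta^2(\mathbf X_i)\}.$$

By Lemma A.3 and (A.5), $\mathbb E_I\Delta^2\lesssim\delta^2$.

If $I'$ precedes $I$, then $\gamma_i/b''\{\hat g_I(\mathbf X_i)\}$ is $\mathcal F_i$-measurable, and Lemma A.1 applies directly. If $I'$ follows $I$, apply Lemma A.1 for each fixed pilot, with the sum in $V_n$ restricted to $I$. Then use the last part of Lemma A.4. In either case the noise contributes $O\{M'(\log n/n)^{1/2}\}$. Hence

$$R_I(\omega;H,M')=\frac{|I|}nE(\omega\Pi\Delta)+D_I(\Delta)+O(M'\rho).$$

In the same way, $n^{-1}\sum_{i\in I}\hat e_i=\mathbb E_I\Delta+O(\rho)$. Note also that $\sum_kM_k\lesssim1$.

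*Imbalance under the fixed-dimension tuning.* By Lemmas A.2, A.5 and A.6,

$$|D_I(\Delta)|\lesssim r^{5/4}/\sqrt h+n^{-2/3}=o(n^{-1/2}).$$

*Imbalance under the general tuning.* Here $M'=MH^2$. Choose $0\le j\le j_1$ with $2^j\asymp(n_*H^5)^{1/(s+1)}$. This is possible because $1\le n_*H^5\le n$ and $s\ge2$. Write

$$\Delta=(\bar m_1+\mu_j-\hat g_I)+\varphi .$$

The bracket has size $r+r_j$. The remainder $\varphi$ is bounded, and $\|\varphi\|_2\lesssim2^{-js/2}+n^{-2/3}$. By admissibility and Lemma A.3,

$$|D_I(\varphi)|\le M'(\mathbb E_I|\varphi|+E|\varphi|)\lesssim H^2(2^{-js/2}+r_0).$$

Together with Lemma A.6, this gives

$$|D_I(\Delta)|\lesssim\frac r{\sqrt H}+\Big(\frac{2^j}{n_*H}\Big)^{1/2}+H^22^{-js/2}\lesssim\frac r{\sqrt H}+n_*^{-s/(2s+2)}H^{(4-s)/(2s+2)}. \tag{A.7}$$

Sum over dyadic $H\in[r^{1/5},1]$. The first term contributes $O(r^{9/10})$. The second contributes $O(n_*^{-s/(2s+2)})$ if $s<4$, with an extra factor $\log n$ if $s=4$. If $s>4$, the smallest $H$ dominates. Since $n_*^{-s/(2s+1)}\lesssim r$, the contribution is then of order at most

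$$r^{(2s+1)/(2s+2)+(4-s)/(10s+10)}=r^{9/10}.$$

In every case the sum is $O(\rho)$. The bound with $H=1$ also covers $\omega=1$.

*Comparison with $F$.* Under the general tuning, $\sum_kW_{x,k}=L_{x,k_1}$, and (B7) gives

$$\big|E[\{K_h(X_1-x)-L_{x,k_1}(X_1)\}w_a\Pi\Delta]\big|\lesssim4^{-k_1}\delta\lesssim r^{9/10}.$$

Under either tuning, it follows that at grid points

$$R(a,x)=\sum_I\frac{|I|}nE\{K_h(X_1-x)w_a\Pi\Delta_I\}+O(\rho).$$

The function averaged in $F$ has $L^2$ norm $O(\delta/\sqrt h)$ and supremum $O(1/h)$. Its mean is $E\{K_h(X_1-x)w_a\Pi\Delta\}+O(\delta^2)$, because $E\{K_h(X_1-x)\mid\mathbf Z\}\le C_f$. Lemma A.3 and (A.5) now give $|R-F|\lesssim\rho$ on the grid. They also give the other two kernel bounds there.

If $x'$ is the grid point nearest to $x$, then

$$|K_h(t-x)-K_h(t-x')|\lesssim\frac1{nh^2}+\frac1h\mathbf 1\big\{\,\big||t-x'|-h\big|\le1/n\big\}.$$

Lemma A.3, applied to the indicator, yields

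$$n^{-1}\sum_{i=1}^n|K_h(X_{i1}-x)-K_h(X_{i1}-x')|\lesssim1/(nh^2)+r_0^2/h\lesssim\delta^2. \tag{A.8}$$

Since $F$ is Lipschitz in $a$, all three bounds extend off the grid.

*Centering.* We have $\Pi\hat g_I-\hat g_I-\Delta=\iota-m_1-\Pi\Delta$. Therefore

$$\hat\iota=\iota-n^{-1}\sum_{i=1}^nm_1(X_{i1})-\sum_I\mathbb G_I(\Pi\Delta_I)+O(\rho).$$

Finally, $|\mathbb G_I(\Pi\Delta_I)|\lesssim\delta r_0+r_0^2\lesssim\delta^2$ by Lemma A.3. ∎

**Proof of Theorems 3 and 4.** Work on the event of Lemma A.7, with $V_n\le v$. By Lemma A.1, at each grid point it is likely that

$$\Big|n^{-1}\sum_iK_h(X_{i1}-x)e_i\Big|\lesssim h^{-1}(\log n/n)^{1/2}=o(1).$$

By (A.8) and the Cauchy–Schwarz inequality, moving off the grid adds $O(\delta/\sqrt h)=o(1)$. Thus the oracle score at $a=m_1(x)$ is uniformly $o(1)$. Its slope is bounded away from zero on $\mathcal A$. Hence $\tilde m(x)$ is the root of this score, and $\sup_x|\tilde m(x)-m_1(x)|=o(1)$.

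Let $\hat S(a,x)$ be the score in Step 2, and put $\tilde a=\tilde m(x)-\iota$. Then $|\tilde a|\le2\Theta+o(1)$. Since $\Pi m=\mu+\iota$, the oracle equation gives

$$\hat S(\tilde a,x)=F(\tilde a,x).$$

By Lemma A.7, $|F|+|\partial_aF|\lesssim\delta$, $-\partial_a\hat S\asymp1$ and $|\partial_a^2\hat S|\lesssim1$. So $\check m(x)$ is the root of $\hat S(\cdot,x)$, it lies within $O(\delta)$ of $\tilde a$, and

$$\check m(x)-\tilde a=F\{\check m(x),x\}/\hat J(x)+O(\delta^2).$$

Substituting in (4.2) and using Lemma A.7 again,

$$\sup_x|\hat m(x)-\tilde m(x)|\lesssim\rho+\Big|n^{-1}\sum_{i=1}^nm_1(X_{i1})\Big|. \tag{A.9}$$

Under the general tuning, Lemma A.3 bounds the last term by $O(r_0)=O(\rho_n)$. The total exceptional probability is $O(n^{-7})$. This proves Theorem 3.

For Theorem 4 we use Theorem 1 of Merlevède, Peligrad and Rio (2009). For a centered, bounded, geometrically $\alpha$-mixing sequence, it gives

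$$P(|S_n|\ge t)\le\exp\{-c't^2/(n+t\log n\log\log n)\}$$

for some $c'>0$. The last term of (A.9) is therefore $O_{a.s.}\{(\log n/n)^{1/2}\}$. By the ergodic theorem, $V_n\to2Ee_1^2$ almost surely. Take $v>2Ee_1^2$ and apply the Borel–Cantelli lemma. ∎

**Proof of Corollary 1.** We have $\theta>2/5$ exactly when $s>4$. Also $(\ell/n_*)^{9/20}=o(n^{-2/5})$ exactly when $\tau\ell=o(n^{1/9})$. For $s>4$, $n_*^{-\theta}=o(n^{-2/5})$ exactly when $\tau=o(n^{(s-4)/(9s)})$. Theorem 3 thus gives sufficiency in part 1, and part 3.

If $\log d\ge c_1n^{1/9}$ along a subsequence, apply Theorem 2 to the first $\lfloor\exp(c_1n^{1/9})\rfloor$ predictors. Take the others independent and uniform, with zero components. This gives necessity in part 1.

Part 2 follows from Theorems 1 and 3, since $\theta=s/(2s+2)<2/5$ for $s<4$. ∎
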